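\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DD}{\texttt{DD}}
\newcommand{\SSS}{\texttt{SSS}}
\newcommand{\COMP}{\texttt{COMP}}
\newcommand{\suc}{\mathrm{success}}
\newcommand{\err}{\mathrm{error}}

\begin{document}

\title{Group testing algorithms: a short proof of the \DD\ rate bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless nonadaptive group testing with $N$ items, $K$ defectives and $T$ tests drawn from a Bernoulli$(p)$ design. Aldridge, Baldassini and Johnson proved that, for $K=N^{1-\beta}$ with $0<\beta<1$ and $p=1/K$, the definite defectives (\DD) algorithm achieves every rate below $\frac{1}{e\ln 2}\min\{1,\frac{\beta}{1-\beta}\}$. We give a short proof from first principles. One pointwise inequality and two expectations show that the error probability is at most $(\lambda Np+eK)e^{-\lambda}$, where $\lambda=Tp(1-p)^K$, and the rate follows by substitution. No concentration estimate for the number of negative tests is needed. We also give a short proof of their upper bound on the rate of the smallest satisfying set algorithm under Bernoulli designs, which matches the \DD\ rate when $\beta\le 1/2$.
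\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General introduction}

In group testing, which goes back to Dorfman \cite{dorfman}, a few defective items must be found in a large population by testing pools of items. A test reveals only whether its pool contains a defective. In the nonadaptive problem, all the pools are chosen before any outcome is seen. The easiest way to choose them is the Bernoulli design, which decides each membership by an independent coin toss.

The \DD\ algorithm of Aldridge, Baldassini and Johnson \cite{abj} discards all items that occur in negative tests, and then reports each item that is left alone in a positive test. The main theorem of \cite{abj} says that, with $K=N^{1-\beta}$ defectives among $N$ items, $0<\beta<1$, and a Bernoulli$(1/K)$ design, it succeeds with high probability once the number of tests exceeds
\[
 eK\max\{\ln(N/K),\,\ln K\}
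\]
by any fixed factor greater than $1$.

The two terms correspond to two requirements. The number $G$ of non-defectives that survive the first step should be small compared with $K$. Also, each defective $i$ should be the only defective in a good number $M_i$ of tests. Each requirement is easy to study alone. The complication is that $G$ and $M_i$ are dependent, since a test that is negative cannot count towards $M_i$.

Our proof avoids studying this dependence. After a suitable part of the design has been revealed, the conditional error probability is at most
\begin{equation}\label{eq:idea}
 \min\Big\{1,\ \sum_i (pG)^{M_i}\Big\}\ \le\ \frac{pG}{s}+\sum_i s^{M_i}
 \qquad\text{for any $0<s<1$,}
\end{equation}
where $p$ is the parameter of the design. No term on the right involves both $G$ and $M_i$. So we need only the mean of $G$ and the generating function of a binomial variable.

\subsection{Paper outline}

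Section \ref{sec:defs} fixes notation, and Section \ref{sec:algs} recalls the \DD\ algorithm and the smallest satisfying set (\SSS) algorithm. Section \ref{sec:rates} states the rate bounds, and Section \ref{sec:conc} concludes.

Appendix \ref{ap:error} proves one finite-size bound for each algorithm, and Appendix \ref{ap:rates} turns these into rates. The whole proof of the main theorem is in Appendices \ref{ap:dd} and \ref{ap:ddrate}. No result from the group testing literature is used in any proof.

\subsection{Previous work}

Both rate theorems, and the variables $G$ and $M_i$, are due to Aldridge, Baldassini and Johnson \cite{abj}. They find the exact success probability of \DD\ as a triple sum, using multinomial conditioning, binomial thinning and inclusion--exclusion. They then estimate the summands when the number of negative tests is close to its mean, and dispose of the other terms by a Chernoff bound.

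The closest work to ours is in two later papers, each of which treats a more general model. Scarlett and Johnson \cite{sj} analyse noisy versions of \DD. They first show that the numbers of tests of various types concentrate. They then apply Markov's inequality to $G$ given the number of negative tests, and study the second step conditionally on all these events. Paligadu, Johnson and Aldridge \cite[Section 6]{pja} analyse \DD\ for tropical group testing. They split the error probability according to whether the analogue of $G$ exceeds a threshold, and bound the two parts in turn. The survey \cite[Section 2.4]{ajs} also gives an account of the theorem.

The ingredients of our proof are therefore familiar. Inequality \eqref{eq:idea} is a pointwise form of the threshold split and Markov's inequality used in \cite{sj,pja}, and the generating function does the job of binomial thinning in \cite{abj}. The mean of $G$ is the calculation behind the analysis of the \COMP\ algorithm by Chan \emph{et al.}\ \cite{chan}. Bharadwaja and Murthy \cite{bm} also use it, in an implicit finite-size condition for \DD. What we contribute is the order of the steps. We make the split before averaging, and never condition on $G$ being small or on the test counts being typical. This removes the joint distribution and the concentration step, and leaves a bound in closed form.

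For the upper bound on rate, we use the observation of \cite{abj} that \SSS\ fails if some $M_i$ is zero, followed by the standard second moment argument for the coupon collector problem. Aldridge \cite{aldcap} has extended the upper bound to arbitrary detection algorithms under Bernoulli designs; we do not reprove that extension. Versions in which the error probability tends to $1$ appear in \cite[Section 7]{pja}. Higher rates are possible with other designs \cite{jas}.

\section{Definitions and notations}\label{sec:defs}

There are $N$ items, and a set $\K$ of $K$ of them is \emph{defective}. A test is \emph{positive} if it contains a member of $\K$, and \emph{negative} otherwise.

\begin{definition}
In a \emph{Bernoulli$(p)$ design} with $T$ tests, the indicators $X_{it}$ that item $i$ is in test $t$ are independent, and each equals $1$ with probability $p$. A detection algorithm sees the design and the outcomes, and returns a set $\widehat\K$. Its \emph{error probability} is $\epsilon=\pr(\widehat\K\ne\K)$, and $\pr(\suc)=1-\epsilon$.
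\end{definition}

All our bounds hold for each fixed $\K$ of size $K$, and hence also for a uniformly random one.

\begin{definition}
An \emph{intruder} is a non-defective item that occurs in no negative test. We write $G$ for the number of intruders. A test is a \emph{solo test} for $i\in\K$ if $i$ is the only defective in it. We write $M_i$ for the number of solo tests for $i$.
\end{definition}

A given test is negative with probability $q_0=(1-p)^K$. It is a solo test for $i$ with probability $q_1=p(1-p)^{K-1}$, so $M_i\sim\mathrm{Bin}(T,q_1)$.

\begin{definition}\label{def:rate}
The \emph{rate} of a procedure with $T$ tests is $\log_2\binom NK/T$. For $0<\beta\le1$, a sequence $K=K(N)$ is in \emph{sparsity regime $\beta$} if, as $N\to\infty$,
\[
 K\to\infty \qquad\text{and}\qquad K=N^{1-\beta+o(1)}.
\]
An algorithm \texttt{A} \emph{achieves} rate $R$ in this regime if, for each such sequence, there are Bernoulli designs with rate at least $R$ for all large $N$ and with $\epsilon\to0$. The supremum of such $R$ is $R^*_{\texttt{A}}(\beta)$.
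\end{definition}

For $\beta<1$ this includes the scaling $K=N^{1-\beta}$ of \cite{abj}, rounded in any way. The case of fixed $K$ is treated in Remark \ref{rem:fixed}.

\section{Algorithms}\label{sec:algs}

Both algorithms below were studied in \cite{abj}. Neither needs to know $K$.

\subsection{Definite defectives -- \DD\ algorithm}\label{sec:dd}

\begin{enumerate}
\item Call an item a \emph{possible defective} if it occurs in no negative test.
\item Return those items that are the only possible defective in some positive test.
\end{enumerate}

The possible defectives are the defectives together with the intruders. Every positive test contains a defective, so \DD\ returns only defectives. It returns $i\in\K$ exactly when some solo test for $i$ contains no intruder.

\subsection{Smallest satisfying set -- \SSS\ algorithm}\label{sec:sss}

A set of items is \emph{satisfying} if it meets every positive test and no negative test. The \SSS\ algorithm returns a satisfying set of minimum size.

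A satisfying set consists of possible defectives, so it contains every item returned by \DD. Hence if \DD\ succeeds, then $\K$ is the unique smallest satisfying set and \SSS\ succeeds too (compare \cite[Lemma 7]{aldopt}). On the other hand, if $M_i=0$ for some $i\in\K$, then $\K\setminus\{i\}$ is satisfying and both algorithms fail.

\section{Bounds on rates}\label{sec:rates}

The main theorem is the lower bound of \cite[Section 4]{abj} on the rate of \DD. We state it with an explicit number of tests and error probability.

\begin{theorem}\label{thm:ddrate}
Fix $0<\beta\le1$ and $\delta>0$, and put $k(\beta)=\max\{\beta,1-\beta\}$. In sparsity regime $\beta$, the \DD\ algorithm with a Bernoulli$(1/K)$ design and $T=\lceil (k(\beta)+\delta)\,eK\ln N\rceil$ tests has $\epsilon\le N^{-\delta+o(1)}$. Consequently
\[
 R^*_{\DD}(\beta)\ \ge\ \frac{1}{e\ln2}\min\Big\{1,\frac{\beta}{1-\beta}\Big\},
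\]
where the minimum is read as $1$ if $\beta=1$.
\end{theorem}

We bound the error probability in Appendix \ref{ap:dd} and deduce the theorem in Appendix \ref{ap:ddrate}. Next is the companion upper bound from the same section of \cite{abj}.

\begin{theorem}\label{thm:sssrate}
For $0<\beta<1$,
\[
 R^*_{\SSS}(\beta)\ \le\ \frac{1}{e\ln2}\,\frac{\beta}{1-\beta}.
\]
Moreover, along any sequence of Bernoulli designs in sparsity regime $\beta$ whose rates exceed this value by a fixed amount, the success probability of \SSS\ tends to $0$.
\end{theorem}

This is proved in Appendices \ref{ap:sss} and \ref{ap:sssrate}. Since \SSS\ succeeds whenever \DD\ does, the two theorems give
\[
 R^*_{\DD}(\beta)=R^*_{\SSS}(\beta)=\frac{1}{e\ln2}\,\frac{\beta}{1-\beta}
 \qquad\text{for $0<\beta\le\tfrac12$.}
\]
For $\beta<1/2$, the finite-size bounds also locate the change from failure to success to within $O(K)$ tests.

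\begin{corollary}\label{cor:window}
Fix $0<\beta<1/2$ and a real number $c$. In sparsity regime $\beta$, let $T=\lceil eK(\ln K+c)\rceil$. With $p=1/K$, the \DD\ algorithm has $\epsilon\le e^{1-c}+o(1)$. With any $p$, both \DD\ and \SSS\ have $\pr(\suc)\le e^{c}+o(1)$.
\end{corollary}

\section{Conclusions and further work}\label{sec:conc}

The rate of \DD\ under a Bernoulli design follows from the mean of $G$ and the generating function of $M_i$, with no information about their joint distribution. Two questions suggest themselves.
\begin{enumerate}
\item Does the same separation shorten the analysis of \DD\ for the designs of \cite{jas}, where the tests are dependent?
\item Is there an analogue of \eqref{eq:idea} that gives closed-form error bounds for the noisy algorithms of \cite{sj}?
\end{enumerate}

\appendix

\section{Proofs: bounds on error probability}\label{ap:error}

\subsection{\DD: error bound}\label{ap:dd}

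\begin{theorem}\label{thm:dd}
Take a Bernoulli$(p)$ design with $0<p<1$ and $K\ge1$, and put $\lambda=Tp(1-p)^K$. The error probability of \DD\ satisfies
\[
 \epsilon\ \le\ (\lambda Np+eK)\,e^{-\lambda}.
\]
\end{theorem}

\begin{proof}
Reveal which tests contain each defective item. This determines the negative tests and the solo tests. Next reveal the full contents of the negative tests, which determines the intruders. Write $\F$ for all this information. The entries still hidden are those of non-defective items in positive tests, and given $\F$ they are independent Bernoulli$(p)$ variables.

Given $\F$, each solo test therefore contains an intruder with probability at most $pG$, independently of the other tests. The algorithm misses $i\in\K$ only if this happens for all $M_i$ of its solo tests. So, for any $0<s<1$ and with $0^0=1$,
\begin{equation}\label{eq:key}
 \pr(\err\mid\F)\ \le\ \min\Big\{1,\ \sum_{i\in\K}(pG)^{M_i}\Big\}\ \le\ \frac{pG}{s}+\sum_{i\in\K}s^{M_i}.
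\end{equation}
For the second inequality, note that $pG/s\ge1$ if $pG\ge s$, while $(pG)^{M_i}\le s^{M_i}$ otherwise.

Each test, independently, is negative and contains a given non-defective with probability $pq_0=\lambda/T$. Also, $M_i\sim\mathrm{Bin}(T,q_1)$ with $q_1\ge\lambda/T$. Hence
\[
 \E\,G=(N-K)(1-pq_0)^T\le Ne^{-\lambda},
 \qquad
 \E\,s^{M_i}=\big(1-(1-s)q_1\big)^T\le e^{-(1-s)\lambda}.
\]
Taking expectations in \eqref{eq:key} gives $\epsilon\le(Np/s+Ke^{s\lambda})e^{-\lambda}$. If $\lambda>1$, choose $s=1/\lambda$. If $\lambda\le1$, the claimed bound is at least $1$.
\end{proof}

\subsection{\SSS: upper bound}\label{ap:sss}

\begin{theorem}\label{thm:sss}
For $K\ge2$ and any Bernoulli design, both \SSS\ and \DD\ satisfy
\[
 \pr(\suc)\ \le\ \frac1K\exp\Big(\frac{T}{e(K-1)-1}\Big).
\]
\end{theorem}

\begin{proof}
Let $Z$ count the defectives $i$ with $M_i=0$, and put $\mu=\E Z=K(1-q_1)^T$. By Section \ref{sec:sss}, success requires $Z=0$. No test is a solo test for two different defectives, so for $i\ne j$,
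\[
 \pr(M_i=M_j=0)=(1-2q_1)^T\le(1-q_1)^{2T}.
\]
Thus $\E Z^2\le\mu+\mu^2$, and Chebyshev's inequality gives
\[
 \pr(Z=0)\le\frac{\operatorname{Var}Z}{\mu^2}\le\frac1\mu=\frac1K\Big(\frac1{1-q_1}\Big)^T.
\]
Since $xe^{-x}\le1/e$, we have $q_1\le pe^{-p(K-1)}\le 1/(e(K-1))$ for every $p$. Therefore $1/(1-q_1)\le 1+1/(e(K-1)-1)$, and the result follows from $1+x\le e^x$.
\end{proof}

\section{Proofs: bounds on achievable rates}\label{ap:rates}

The standard bounds $(N/K)^K\le\binom NK\le(eN/K)^K$ show that, in sparsity regime $\beta$,
\begin{equation}\label{eq:binom}
 \log_2\binom NK=(\beta+o(1))\,\frac{K\ln N}{\ln2}.
\end{equation}

\subsection{\DD}\label{ap:ddrate}

\begin{proof}[Proof of Theorem \ref{thm:ddrate}]
With $p=1/K$ we have $(1-p)^K\to1/e$, so $\lambda=(k(\beta)+\delta+o(1))\ln N$. Both $Np=N^{\beta+o(1)}$ and $K=N^{1-\beta+o(1)}$ are at most $N^{k(\beta)+o(1)}$. Theorem \ref{thm:dd} now gives $\epsilon\le N^{-\delta+o(1)}$.

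By \eqref{eq:binom}, the rate tends to $\beta/((k(\beta)+\delta)\,e\ln2)$. Let $\delta\to0$, and note that $\beta/k(\beta)=\min\{1,\beta/(1-\beta)\}$.
\end{proof}

\begin{remark}\label{rem:fixed}
At $\beta=1$, the literal scaling $K=N^{1-\beta}$ gives $K=1$. The Bernoulli$(1/K)$ design then puts every item in every test, and \DD\ fails. This is why Definition \ref{def:rate} asks for $K\to\infty$, which the proof in \cite{abj} also uses. Every rate below $1/(e\ln2)$ is nevertheless achieved for each fixed $K\ge1$, if we take $p=1-e^{-1/K}$.

To see this, let $T=\lceil(1+\delta)eK\ln N\rceil$, and let $M_0$ be the number of negative tests. Put $s=1/2$ in \eqref{eq:key} and average over the entries of the non-defective items. Given the entries of the defective items, the error probability is then at most
\[
 2Ne^{-M_0/K}+\sum_{i\in\K}2^{-M_i}.
\]
By the weak law of large numbers, $M_0/T\to q_0=1/e$ and $M_i/T\to q_1>0$ in probability. So this bound tends to $0$ in probability, and $\epsilon\to0$ because a conditional probability is at most $1$. The rate tends to $1/((1+\delta)e\ln2)$.
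\end{remark}

\subsection{\SSS}\label{ap:sssrate}

\begin{proof}[Proof of Theorem \ref{thm:sssrate}]
Suppose the rates are at least $R$, where $\beta/((1-\beta)e\ln2)=(1-\eta)R$ for some $\eta>0$. By \eqref{eq:binom} and $\ln K\sim(1-\beta)\ln N$, we have $T\le(1-\eta+o(1))\,eK\ln K$. Theorem \ref{thm:sss} gives $\pr(\suc)\le K^{-\eta+o(1)}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:window}]
With $p=1/K$ we have $(1-p)^K=e^{-1}+O(1/K)$, so $\lambda=\ln K+c+o(1)$. In Theorem \ref{thm:dd}, the first term is $O(NK^{-2}\ln K)$, which tends to $0$ because $\beta<1/2$. The second term tends to $e^{1-c}$. Finally, $T/(e(K-1)-1)=\ln K+c+o(1)$, so the bound in Theorem \ref{thm:sss} tends to $e^c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aldcap} M. Aldridge. The capacity of Bernoulli nonadaptive group testing. \emph{IEEE Transactions on Information Theory}, 63(11):7142--7148, 2017. arXiv:1511.05201.

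\bibitem{aldopt} M. Aldridge. On the optimality of some group testing algorithms. In \emph{IEEE International Symposium on Information Theory}, 2017. arXiv:1705.02708.

\bibitem{abj} M. Aldridge, L. Baldassini and O. Johnson. Group testing algorithms: bounds and simulations. \emph{IEEE Transactions on Information Theory}, 60(6):3671--3687, 2014. arXiv:1306.6438.

\bibitem{ajs} M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. \emph{Foundations and Trends in Communications and Information Theory}, 15(3--4):196--392, 2019. Second edition, 2026, arXiv:1902.06002.

\bibitem{bm} S. Bharadwaja H. and C. R. Murthy. A probably approximately correct analysis of group testing algorithms. arXiv:2412.00466, 2024.

\bibitem{chan} C. L. Chan, P. H. Che, S. Jaggi and V. Saligrama. Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms. In \emph{49th Annual Allerton Conference on Communication, Control, and Computing}, pages 1832--1839, 2011.

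\bibitem{dorfman} R. Dorfman. The detection of defective members of large populations. \emph{Annals of Mathematical Statistics}, 14(4):436--440, 1943.

\bibitem{jas} O. Johnson, M. Aldridge and J. Scarlett. Performance of group testing algorithms with near-constant tests-per-item. \emph{IEEE Transactions on Information Theory}, 65(2), 2019. arXiv:1612.07122.

\bibitem{pja} V. Paligadu, O. Johnson and M. Aldridge. Small error algorithms for tropical group testing. arXiv:2309.07264, 2023.

\bibitem{sj} J. Scarlett and O. Johnson. Noisy non-adaptive group testing: a (near-)definite defectives approach. \emph{IEEE Transactions on Information Theory}, 66(6), 2020. arXiv:1808.09143.

\end{thebibliography}

\end{document}
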